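# A CENTRAL LIMIT THEOREM FOR THE HIGH-RESOLUTION QUANTIZATION ERROR OF PLANAR UNIT-NORM FRAMES WITHOUT PARALLEL VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The White Noise Hypothesis predicts that pulse-code modulation of a highly redundant frame expansion leaves a Gaussian reconstruction error. The hypothesis fails, even as the step size tends to zero, whenever the frame vectors are rationally dependent. We prove that in the plane the prediction survives every such dependence. For unit-norm tight frames with no two vectors parallel, the normalized error becomes Gaussian when first the step size tends to zero and then the redundancy tends to infinity. The convergence is in distribution, and we show that high moments can diverge. The proof gives a central limit theorem for sums of plane waves with small coefficients and arbitrary frequencies on a circle. The statement is false in dimension three. In higher dimensions we prove it under additional assumptions of general position and growing rational rank.

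*Key words and phrases.* White Noise Hypothesis, finite frame, PCM, rational dependence, central limit theorem, box norm, height.

## 1. INTRODUCTION AND MAIN RESULTS

A signal is usually digitized by taking linear measurements and rounding them. Since the work of Bennett [3] it has been customary to treat the rounding errors as independent and uniformly distributed. This is the White Noise Hypothesis (WNH). Its history is reviewed in [15], and its use for redundant systems is explained in [14].

Let $v_1,\dots,v_N$ be a frame in $\mathbb R^d$ with a dual frame $u_1,\dots,u_N$, and let the signal $\mathbf X$ be an absolutely continuous random vector. Write $\tau(y)$ for the difference between $y$ and the nearest integer. Pulse-code modulation (PCM) with step size $\Delta$, followed by linear reconstruction, has the error
$$\mathbf X-\hat{\mathbf X}=\Delta\sum_{j=1}^N Z_{\Delta,j}\,u_j,\qquad Z_{\Delta,j}=\tau\big(\langle \mathbf X,v_j\rangle/\Delta\big).$$
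The WNH predicts the covariance of this error. It also predicts that the error is nearly Gaussian when $N$ is large.

For $N>d$ the WNH is never exactly true [17]. Borodachov and Wang [6] determined what replaces it as $\Delta\to0$. For a finite set $S$ of vectors, let $\Gamma$ be the additive group it generates, and let $x$ be a Haar-distributed element of the dual group $T$ of $\Gamma$. Take $S=\{v_j\}$. Then [6, Theorem 1.2] says that $(Z_{\Delta,j})$ converges in distribution to the vector $\mathbf Z\in[-\frac12,\frac12)^N$ defined by
$$e^{2\pi iZ_j}=x(v_j).$$
The $Z_j$ are independent exactly when the $v_j$ are linearly independent over $\mathbb Q$.

If no two frame vectors are parallel, the $Z_j$ are pairwise independent, so the predicted covariance is correct (see also [17, 23]). This does not settle the shape of the error, because the dependence can be severe. For a planar frame with rational entries, $\mathbf Z$ has two degrees of freedom however large $N$ is. Our first theorem shows that for planar unit-norm frames no rational dependence can spoil the Gaussian law.

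Let $\rho(W)$ denote the Kolmogorov distance between the law of $W$ and the standard normal law. For a unit-norm tight frame in $\mathbb R^2$ with its canonical dual $u_j=2v_j/N$, the normalized error $\sqrt{6N}(\mathbf X-\hat{\mathbf X})/\Delta$ converges in distribution, as $\Delta\to0$, to
$$\mathbf E_N=\sqrt{24/N}\,\sum_j Z_jv_j .$$

**Theorem 1.1.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $v_1,\dots,v_N$ be unit vectors in $\mathbb R^2$, no two of them parallel. If $w_j\in\mathbb R$, $\sum w_j^2=1$ and $\max|w_j|\le\delta$, then*
$$\rho\Big(\sqrt{12}\sum_j w_jZ_j\Big)\le\varepsilon. \tag{1.1}$$
*In particular, along every sequence of planar unit-norm tight frames without parallel vectors and with $N\to\infty$, the vector $\mathbf E_N$ converges in distribution to a standard Gaussian vector.*

We deduce this from a theorem on trigonometric sums. We identify $\mathbb R^2$ with $\mathbb C$.

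**Theorem 1.2.** *For every $M\in\mathbb N$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Let $S\subset\mathbb C$ be finite, with $S\cap(-S)=\emptyset$ and $|v|\in\{1,\dots,M\}$ for all $v\in S$. If $\sum|a_v|^2=1$ and $\max|a_v|\le\delta$, then*
$$\rho\Big(\sqrt2\,\operatorname{Re}\sum_{v\in S}a_vx(v)\Big)\le\varepsilon .$$

The law in Theorem 1.2 is the limiting value distribution of $\sqrt2\operatorname{Re}\sum a_ve^{i\langle v,y\rangle}$ over large discs. The closest earlier results come from the derandomization method of Bourgain [7], which computes moments by counting additive relations. It applies to rationally independent frequencies [20]. By the estimates of Bombieri and Bourgain [4], it also applies to lattice points on circles of generic radius [7, 8, 22]. For arbitrary subsets of a circle, the recent energy estimates [11, 24] concern the sixth moment.

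Theorem 1.2 makes no assumption on the group generated by the frequencies or on the field containing them. In this generality a proof by counting relations is impossible, because the moments need not converge. We show this with the number fields used to disprove the unit distance conjecture [2, 19].

**Theorem 1.3.** *There are an exponent $q$ and a sequence of planar unit-norm tight frames without parallel vectors, with $N\to\infty$, such that $\mathbb E|\mathbf E_N|^q\ge N$.*

Part of the argument works in every dimension. For frames in general position, it replaces rational independence by the condition that subfamilies of bounded rank carry little weight.

**Theorem 1.4.** *For every $B\in\mathbb N$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Let $v_1,\dots,v_N$ be unit vectors in $\mathbb R^d$, with no two parallel and at most $B$ in any affine hyperplane. Let $w_j$ be real with $\sum w_j^2=1$. Suppose that $\sum_{j\in I}w_j^2\le\delta$ whenever $\{v_j:j\in I\}$ has rank at most $1/\delta$ over $\mathbb Q$. Then (1.1) holds.*

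**Remark 1.** The example at the end of the paper shows that Theorem 1.1 fails in $\mathbb R^3$. It also fails in $\mathbb R^2$ if the norms are only required to tend to $1$. Nor is Theorem 1.2 a consequence of curvature: sums with the frequencies $(n,n^2)$ have a non-Gaussian limit [9].

**Remark 2.** The limit $\Delta\to0$ is always taken first. For fixed $\Delta$, even the predicted size of the error is wrong when $N$ is large [17]. Our proofs use compactness and give no explicit value of $\delta$.

## 2. PROOF OF MAIN THEOREMS

The main task is Theorem 1.2. We pass to a limit object, in which the rare large values behind Theorem 1.3 are invisible, and choose it to be as far from Gaussian as possible. Extremality leaves it few small symmetries. This forces the frequencies into number fields of bounded degree, whose primes then supply large symmetries. These symmetries bound the moments of the limit and reduce the theorem to the vanishing of certain box norms. Splitting trigonometric sums by valuations is an idea familiar from Chang [10].

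We work in a countable ultrapower and use Loeb measures and Keisler's Fubini theorem [1, Chapter 3]. A number is *finite* if it is bounded by a standard number. *Saturation* is the principle that countably many internal conditions can be met together if any finitely many of them can. Algebraic notions are meant internally. Measurable sets are identified modulo null sets, so each has an internal representative.

Fix $M$. A *system* consists of a hyperfinite set $S$ as in Theorem 1.2 and internal, nonzero, infinitesimal coefficients $a_v$ with $\sum|a_v|^2=1$. Let $\mu$ be the Loeb measure with weights $|a_v|^2$, and put $\mathcal H=L^2(\mu)$. For bounded internal $f$ define
$$F(f)=\operatorname{st}\sum_v f(v)a_vx(v),\qquad Y(f)=\operatorname{Re}F(f).$$

Two circles with different centres meet in at most two points. As in Zygmund [25], this gives
$$\mathbb E\Big|\sum_{v\ne w}b(v,w)x(v-w)\Big|^2+\mathbb E\Big|\sum_{v,w}b(v,w)x(v+w)\Big|^2\le C\sum_{v,w}|b(v,w)|^2 \tag{2.1}$$
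for every kernel $b$. Hence the internal sums are bounded in $L^4$, and $F$ extends to an isometry $\mathcal H\to L^2(T)$ with $\|F(f)\|_4\le C\|f\|$. By duality, (2.1) also shows that for $W\in L^2(T)$,
$$(f,g)\mapsto\operatorname{Cov}\big(Y(f)Y(g),W\big)\ \text{ is Hilbert–Schmidt, of norm at most }C\|W\|_2. \tag{2.2}$$
Either factor $Y$ may be replaced by $F$ or $\bar F$.

Every unit vector $f\in\mathcal H$ gives a *reweighted* system with measure $|f|^2\mu$. To obtain it, multiply the $a_v$ by a square-integrable lifting of $f$.

Each $u\in T$ defines a function $\chi_u(v)=\operatorname{st}u(v)$. These functions form a group $\mathcal G\subset\mathcal H$, which is closed by saturation. The function $F(\chi_uf)$ is the translate of $F(f)$ by $u$.

An internal probability measure $\nu$ on $T$ *mixes* $R\subset S$ if $\int_R\chi_u\bar\chi_{u'}\,d\mu=0$ almost surely for independent $u,u'\sim\nu$. Equivalently,
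$$\sum_{v,w\in R}|a_va_w|^2\,|\hat\nu(v-w)|^2\approx0 .$$
For $g,g'$ supported in $R$, expanding squares and using (2.1) then gives, almost surely,
$$\langle\chi_ug,\chi_{u'}g'\rangle=0,\qquad \mathbb E_uF(\chi_ug)=0,\qquad \mathbb E_uF(\chi_ug)\overline{F(\chi_ug')}=\langle g,g'\rangle. \tag{2.3}$$
We call $R$ a *mixing set* if some $\nu$ mixes $R$ and satisfies $\chi_u=1$ off $R$ almost surely.

For $A\subset S$ let $\mathcal G_A=\{\chi\in\mathcal G:\chi=1\text{ off }A\}$. A non-null set is *$A$-constant* if every member of $\mathcal G_A$ is constant on it. Let $R(A)\subset A$ be the complement of the essential union of the $A$-constant sets.

**Lemma 2.1.** *$R(A)$ is a mixing set.*

**Proof.** Write $R=R(A)$, and let $\mathcal G_A$ act on $\mathcal H$ by multiplication. Its joint eigenvectors span $L^2(S\setminus R)$. By the Jacobs–de Leeuw–Glicksberg theorem [12, Chapter 16], the projection onto this span lies in the weak operator closure of $\mathcal G_A$. For each $n$ we can therefore choose $\chi_1,\dots,\chi_n$ successively so that
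$$\|(\chi_i-1)1_{S\setminus R}\|<1/n,\qquad \Big|\int_R\chi_i\bar\chi_j\Big|<1/n\quad(i\ne j).$$
Take the uniform measure on corresponding points of $T$, and apply saturation. ∎

A system is *rigid* if there is a finite-dimensional real subspace $E\subset\mathcal H$ such that
$$\operatorname{dist}(\chi-1,E)=o(\|\chi-1\|)\qquad\text{as }\chi\to1\text{ in }\mathcal G .$$
Derivatives on $\mathcal H$ will refer to its real inner product.

**Lemma 2.2.** *Let $\Psi:\mathcal H\to\mathbb R$ be $C^2$ and $\mathcal G$-invariant. Suppose that $\nabla\Psi(1)=\lambda1$ and $\nabla^2\Psi(1)=\beta I+B$, with $B$ compact and $\beta\ne\lambda$. Then the system is rigid.*

**Proof.** Invariance gives $\nabla\Psi(\chi)=\lambda\chi$. Hence $((\lambda-\beta)I-B)(\chi-1)=o(\|\chi-1\|)$. This operator is Fredholm, and we take $E$ to be its kernel. ∎

**Lemma 2.3.** *A rigid system has the following properties.*

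(a) *There is $\delta>0$ such that, for every internal subgroup $\Gamma'\subset\Gamma$, the measure $\mu(S\setminus\Gamma')$ is zero or at least $\delta$.*

(b) *Outside a null set, $S$ has finite rank over $\mathbb Q$.*

(c) *The real, countably valued, measurable functions $\theta$ with $e^{is\theta}\in\mathcal G$ for all real $s$ form a finite-dimensional space.*

**Proof.** The unit ball of $E$ is uniformly square-integrable. So there is $\delta>0$ such that every $\chi\ne1$ in $\mathcal G$ differs from $1$ on a set of measure at least $\delta$. The average of $\|\chi-1\|^2$ over the annihilator of $\Gamma'$ is $2\mu(S\setminus\Gamma')$. This proves (a).

Let $\Theta$ be either an internal space of homomorphisms $\Gamma\to\mathbb R$ or a subspace of the space in (c). Suppose that each nonzero member has support of measure at least $\delta/2$. We claim that $\dim\Theta\le\dim E$.

Otherwise pass to a subspace of dimension $\dim E+1$. Let $[\theta]$ be the truncation of $\theta$ to $[-1,1]$, and let $\varepsilon$ be small. Each ray contains a unique point with $\|[\theta]\|=\varepsilon$, and this point depends continuously on the ray. By the Borsuk–Ulam theorem, one such point has $i[\theta]\perp E$.

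For $0\le s\le1$ the function $e^{is\theta}-1$ has norm at most $2\varepsilon$, so it is within $o(\varepsilon)$ of $E$. The set $D=\{|\theta|>\sqrt\varepsilon\}$ has measure at most $\varepsilon$. Therefore $\|(e^{is\theta}-1)1_D\|=o(\varepsilon)$ uniformly in $s$. Averaging over $s$ gives $\|[\theta]1_D\|=o(\varepsilon)$. Thus $e^{i\theta}-1=i[\theta]+o(\varepsilon)$, which contradicts rigidity.

The claim gives (c). For (b), consider the homomorphisms whose support has measure less than $\delta/2$. By (a) their supports are null, so they form an internal subspace. By the claim its codimension is at most $\dim E$. The union of their supports is the support of a generic member, and is therefore null. Outside this union, $S$ has rank at most $\dim E$. ∎

The non-null joint level sets of a basis in (c) form a countable partition of $S$. We call them *cells*.

Let $|\cdot|_{\mathfrak p}$ be an internal absolute value on $\mathbb C$ that extends the ordinary or a $p$-adic absolute value on $\mathbb Q$. Put $\ell_{\mathfrak p}=\log|\cdot|_{\mathfrak p}$. We call $\mathfrak p$ *large* if it lies above an infinitely large prime, and *small* otherwise. A *cut* is a set
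$$\{v\in S:\ell_{\mathfrak p}(v)>s\},$$
where either $\mathfrak p$ is large or $\ell_{\mathfrak p}(v)-s$ is infinite for almost every $v$.

The complement of a cut is again a cut. Indeed, $v\bar v\in\{1,4,\dots,M^2\}$, so the absolute value $z\mapsto|\bar z|_{\mathfrak p}$ reverses the inequality. This is the property that separates the circle from the parabola.

A *galaxy* is a class of hyperreals modulo the finite ones. Only countably many galaxies are attained by $\ell_{\mathfrak p}$ on non-null sets, and every $s$ outside them defines a cut. In particular, every interval of infinite length contains such an $s$.

**Lemma 2.4.** *In a rigid system:*

(a) *Every cut $A$ with $R(A)$ null is a union of cells.*

(b) *There is a non-null internal set $U$, contained in one cell and one circle, whose ratios $v/w$ generate a number field $K$ of finite degree.*

**Proof.** (a) The set $A$ is a countable disjoint union of $A$-constant sets $A_i$. Hence $\mathcal G_A$ is a closed subgroup of a countable product of circles.

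There is a random element $\chi$ of $\mathcal G_A$ with $\mathbb E\chi^n=0$ on $A$ for all standard $n\ge1$. In the non-archimedean case, use Haar measure on the annihilator of $\{\xi\in\Gamma:\ell_{\mathfrak p}(\xi)\le s\}$. In the archimedean case $|\xi|_{\mathfrak p}=|\sigma\xi|$ for a field embedding $\sigma$, and we use $\xi\mapsto\exp(ie^{-s}\operatorname{Re}(g\,\sigma\xi))$ with $g$ a standard complex Gaussian.

So the character $\chi\mapsto\chi|_{A_i}$ of the compact group $\mathcal G_A$ has infinite order. It is therefore nontrivial on some one-parameter subgroup $(e^{ir\theta})_{r\in\mathbb R}$. The support of $\theta$ is a union of cells lying between $A_i$ and $A$. This proves (a).

(b) By Lemma 2.3(b), almost every $v$ equals $\sum_{i\le r}z_ie_i$ with $z\in\mathbb Q^r$, for fixed $e_i$ and finite $r$. For $\sigma\in\operatorname{Aut}(\mathbb C)$ put
$$L_\sigma(z)=\sum z_i\sigma(e_i),\qquad L'_\sigma(z)=\sum z_i\sigma(\bar e_i).$$
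The points with $|v|=k$ lie on the variety defined by the equations $L_\sigma L'_\sigma=k^2$. By Bézout's inequality it has at most $2^r$ irreducible components. Choose $k$ and a component $\mathcal W$ carrying a non-null internal subset $U$ of a cell.

The pairs of linear forms $(L,L')$ with $LL'=k^2$ on $\mathcal W$ form a variety defined by quadrics in $\mathbb C^{2r}$. It has at most $4^r$ components. By Rosenlicht's theorem [21], an invertible regular function on a product of two irreducible varieties is a product of functions on the factors. Hence, for $z,z_0\in\mathcal W$, the ratio $L(z)/L(z_0)$ is constant as $(L,L')$ ranges over a component. The tuple $(v/v_0)_{v\in U}$ thus has at most $4^r$ images under $\operatorname{Aut}(\mathbb C)$. ∎

The field $K$ is closed under complex conjugation, which inverts the ratios. We extend each of its places to $\mathbb C$. By Northcott's theorem [5], a subset of $U$ whose ratios have height bounded by a standard number is finite, and hence null.

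**Lemma 2.5.** *A rigid system has a mixing set $R$ with $0<\mu(R)\le2/3$.*

**Proof.** Suppose not. By Lemmas 2.1 and 2.4(a), applied to the smaller side, every cut is a union of cells. So no cut splits $U$.

Let $s_{\mathfrak p}$ be a median of $\ell_{\mathfrak p}$ on $U$. For small $\mathfrak p$, it follows that $\ell_{\mathfrak p}-s_{\mathfrak p}$ is finite almost everywhere on $U$. For large $\mathfrak p$, the two sets $\{\ell_{\mathfrak p}>s_{\mathfrak p}\}$ and $\{\ell_{\mathfrak p}<s_{\mathfrak p}\}$ are cuts that meet $U$ in null sets.

Let $\mathcal B_P$ be the family of these two sets over all places above primes greater than $P$. For finite $P$, the part of $U$ not covered by $\mathcal B_P$ is null, by Northcott's theorem. By overspill, $\mathcal B_P$ covers at least half of $U$ for some infinite $P$.

Choose finitely many cells, including the one containing $U$, whose union $C$ has measure greater than $0.9$. Sort the members of $\mathcal B_P$ according to which of these cells they contain. One class $B_1,B_2,\dots$ covers a non-null part of $U$. Each set $(B_i\setminus B_j)\cap C$ is null. Put
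$$A=\bigcup_{i\le l}B_i,\qquad A'=\bigcup_{i\le l}(S\setminus B_i).$$
As $l$ increases, the internal measure of $A\cap A'\cap C$ moves by infinitesimal steps from zero to a non-infinitesimal value. Choose $l$ so that $0<\mu(A\cap A'\cap C)<0.1$. Then $\mu(A)+\mu(A')\le1.2$.

We claim that $A\cap A'\cap C\subset R(A)$. Otherwise it contains an internal $A$-constant set $D$. Write $B_i=S\setminus\Gamma_i$, where $\Gamma_i$ is the subgroup defining the cut, and put $\Gamma'=\bigcap_{i\le l}\Gamma_i$. The annihilator of $\Gamma'$ lies in $\mathcal G_A$. Averaging $|\int_D\chi|^2$ over it shows that $v-w\in\Gamma'$ for almost all pairs in $D$.

So for some $v\in D$, almost every $w\in D$ belongs to the same sets $B_i$ as $v$. But $v\in B_i\setminus B_j$ for some $i,j$, which makes $D$ null. This proves the claim.

The same argument applies to $A'$. Thus $R(A)$ and $R(A')$ are both non-null, and one of them has measure at most $0.6$. This is a contradiction. ∎

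**Lemma 2.6.** *For every $q<\infty$ there is $C_q$ such that $\|F(f)\|_q\le C_q\|f\|$ in every system.*

**Proof.** Let $q\ge4$ and $L\ge1$. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and
$$\varphi''(y)=\min(|y|^{q-2},L^{q-3}|y|).$$
The constants below do not depend on $L$. We have $3\varphi\le y\varphi'\le q\varphi$, and $\varphi''\le\eta\varphi+C_\eta$ for every $\eta>0$. Also
$$\varphi(y+z)\le\varphi(y)+\varphi'(y)z+1.1\,\varphi(z)+C\varphi''(y)z^2. \tag{2.4}$$
If $|y|/|z|$ is small, this follows from $y\varphi'\le q\varphi$. Otherwise it follows from Taylor's formula.

Let $m$ be the supremum of $\mathbb E\varphi(Y(1))$ over all systems. Since $\varphi$ has cubic growth, the $L^4$ bound and saturation show that $m$ is finite and attained. In a maximizing system, reweighting shows that $1$ maximizes $\Psi(f)=\mathbb E\varphi(Y(f))$ on the unit sphere. By (2.2), the derivatives of $\Psi$ have the form in Lemma 2.2, with
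$$\lambda=\mathbb E\,Y(1)\varphi'(Y(1))\ge3m,\qquad \beta=\tfrac12\mathbb E\varphi''(Y(1)).$$
If $\lambda=\beta$, then $3m\le m+C$.

Otherwise the system is rigid. Let $R$ be given by Lemma 2.5 and put $w=\mu(R)$. Apply (2.4) with $y=Y(1_{S\setminus R})$ and $z=Y(\chi_u1_R)$. Their sum is a translate of $Y(1)$. By (2.3), $\mathbb E_uz=0$ and $\mathbb E_uz^2\le w$. Hence
$$m\le(1-w)^{3/2}m+1.1\,w^{3/2}m+Cw(\eta m+C_\eta).$$
Since $1.1\sqrt{2/3}<0.9$, this gives $0.1\,m\le C\eta m+CC_\eta$.

In both cases $m$ is bounded independently of $L$. Let $L\to\infty$ and reweight. ∎

We now introduce box norms. Let $\boldsymbol\nu=(\nu_1,\dots,\nu_t)$, where each $\nu_i$ mixes $S$. Let $h_i^0,h_i^1\sim\nu_i$ be independent, and let $\mathcal C$ denote complex conjugation. For functions with all moments finite, put
$$[W_\omega]=\mathbb E\prod_{\omega\in\{0,1\}^t}\mathcal C^{|\omega|}W_\omega\big(xh_1^{\omega_1}\cdots h_t^{\omega_t}\big).$$
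Define $\|W\|_{\boldsymbol\nu}^{2^t}$ by taking all $W_\omega=W$.

Repeated use of the Cauchy–Schwarz inequality [16, Appendix B] shows that $\|\cdot\|_{\boldsymbol\nu}$ is a seminorm and that $|[W_\omega]|\le\prod\|W_\omega\|_{\boldsymbol\nu}$. It also gives the following principle.

**(CS)** Let $u_i\sim\nu_i$ be independent, and suppose $\|W\|_{\boldsymbol\nu}=0$. Then $W(xu_1\cdots u_t)$ is orthogonal to every product of factors that have all moments finite and each omit at least one $u_i$.

Let $H_j(f)$ be the monic Hermite polynomial of degree $j$ for the variance $\|f\|^2/2$, evaluated at $Y(f)$.

**Lemma 2.7.** *Let $Q$ be $F$ or one of the $H_j$, and fix $t$. The supremum of $\|Q(1)\|_{\boldsymbol\nu}$ over all systems and all $\boldsymbol\nu$ is attained. If it is positive, every maximizing system is rigid. The same holds within any class of systems that is preserved by reweighting and defined by countably many internal conditions.*

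**Proof.** By Lemma 2.6, the box norm is uniformly approximated by its bounded truncations. So the supremum is attained by saturation.

The function $\Psi(f)=\|Q(f)\|_{\boldsymbol\nu}^{2^t}$ is a continuous homogeneous polynomial, maximized on the unit sphere at $1$. Hence $\nabla\Psi(1)=\lambda1$ with $\lambda>0$. Its second derivative in directions $g,g'$ has three kinds of terms.

- Terms with a factor $\operatorname{Re}\langle1,g\rangle$ or $\operatorname{Re}\langle1,g'\rangle$ have finite rank.
- The other terms in which both derivatives fall on one vertex contain a translate of $Y(g)Y(g')-\frac12\operatorname{Re}\langle g,g'\rangle$. This has mean zero.
- The remaining terms contain a product of two linear factors at different vertices. By (2.3), its mean over $x$ is zero for almost all $h$.

Terms of the last two kinds are averages of forms (2.2) with bounded norms. So the Hessian is compact, and Lemma 2.2 applies with $\beta=0$. ∎

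The central step is the following.

**Proposition 2.8.** *In every system, $\|F(f)\|_{\boldsymbol\nu}=0$ for all $f$, all $t$ and all $\boldsymbol\nu$.*

For $t\le2$ this follows from (2.3). Until the proposition is proved, suppose that it fails. Take the least $t\ge3$ for which it fails, and fix a maximizer from Lemma 2.7. This system is rigid. Dividing all box products by $\|F(1)\|_{\boldsymbol\nu}^{2^t}$, we write $\Lambda(f)$ for the normalized value of $\|F(f)\|_{\boldsymbol\nu}^{2^t}$. Thus $\Lambda(1)=1$ and $\Lambda(f)\le\|f\|^{2^t}$.

Let $R$ be a mixing set, with measure $\nu$. Suppose that each $g_\omega$ is supported in $R$ or in $S\setminus R$, and let $P$ be the set of vertices of the first kind. Then
$$[F(g_\omega)]=[Y(g_\omega)]=0\quad\text{if some two-dimensional face contains exactly one point of }P. \tag{2.5}$$
To see this, call that point $\omega$ and replace $x$ by $xu$, with $u\sim\nu$. Consider $u$ together with the $t-2$ variables $h_i^{\omega_i}$ whose coordinates are fixed on the face. Only the factor at $\omega$ depends on all of them. By minimality of $t$, applied to the reweighted system on $R$, we may use (CS).

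A nonempty set $P$ with no such face has at least $2^{t-1}$ points. This follows by induction on splitting the cube into two facets: if $P$ misses one facet, it must be all of the other. If neither $P$ nor its complement has such a face, then $1_P$ is affine over $\mathbb F_2$.

**Lemma 2.9.** *If $R_0,R_1$ are disjoint non-null mixing sets, then $t=3$ and $\mu(R_0)=\mu(R_1)=\frac12$.*

**Proof.** Let $R_2$ be the rest of $S$. Put $w_i=\mu(R_i)$, $q=w_0w_1$ and $b=\Lambda(1_{R_2})\le w_2$.

Expand $\Lambda(1)$ according to the three sets. A nonzero term involving both $R_0$ and $R_1$ assigns half of the vertices to each, by a nonconstant affine function. Therefore
$$1=\Lambda(1_{R_0\cup R_2})+\Lambda(1_{R_1\cup R_2})-b+J,\qquad |J|\le(2^{t+1}-2)q^{2^{t-2}}\le14q^2. \tag{2.6}$$
The last inequality is strict if $t>3$.

For $i=0,1$, put $z1_{R_i}+1_{R_2}$ at the even vertices and $\bar z1_{R_i}+1_{R_2}$ at the odd ones. The normalized box product is a polynomial $p_i(z)$, and $p_i-b$ vanishes at zero to order at least four. Moreover $|p_i(z)|\le1$ for $|z|^2\le1/\alpha_i$, where $\alpha_i=w_i/(w_0+w_1)$.

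Apply the Schwarz lemma to $g/(2-g)$, where $g=(p_i-b)/(1-b)$. We obtain
$$p_i(1)-b\le(1-b)\frac{2\alpha_i^2}{1+\alpha_i^2}.$$
With $r=\alpha_0\alpha_1\le\frac14$ we have
$$1-\sum_{i=0,1}\frac{2\alpha_i^2}{1+\alpha_i^2}=\frac{2r-3r^2}{2-2r+r^2}\ge\frac45r .$$
Since $(1-b)r\ge q$, equation (2.6) gives $\frac45q\le14q^2$. Thus $q\ge2/35$ and $w_2\le1-2\sqrt q<0.53$.

On the other hand, (2.6) and $4q\le(1-w_2)^2$ give
$$\begin{aligned}0&\le(1-w_0)^4+(1-w_1)^4+14q^2-1\\&=w_2^4-4q(1+w_2+w_2^2)+16q^2\ \le\ w_2(w_2^3-12q).\end{aligned}$$
As $w_2^3<12q$, we must have $w_2=0$ and equality throughout. So $q=\frac14$ and $t=3$. ∎

Call $A$ a *half* if $\mu(A)=\frac12$ and both $A$ and its complement are mixing sets. By Lemmas 2.1, 2.4(a) and 2.9, every cut is a half or a union of cells. In particular, every cut that splits $U$ is a half.

The indicators of any finite list of halves are uniformly distributed on an affine subspace of $\mathbb F_2^n$. Indeed, let $g^2$ be their joint law and put $g_\beta=g\cdot g(\cdot+\beta)$. Here $t=3$, and expanding $\Lambda(1)$ by (2.5) gives
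$$1\le\sum_{\alpha,\beta_1,\beta_2,\beta_3}\prod_\omega g\Big(\alpha+\sum_i\omega_i\beta_i\Big)=\sum_\beta\|g_\beta*g_\beta\|_2^2\le\sum_\beta\|g_\beta\|_1^2\|g_\beta\|_2^2\le1 .$$
Equality means that each translate of $g$ either equals $g$ or has disjoint support, which proves the assertion. (This is a critical inequality of the kind studied in [13].)

Let $\mathcal R$ be the group generated by $-1$ and the functions $r_A=2\cdot1_A-1$, where $A$ is a half. It follows that any two members of $\mathcal R$ are orthogonal or equal up to sign.

We may assume that each archimedean $\ell_{\mathfrak p}$ has finite oscillation on $U$. If every galaxy of its values were null on $U$, two nested cuts would split $U$ differently. This is impossible, because both would have measure $\frac12$. So we can shrink $U$ once for each archimedean place.

A *core* is a non-null internal set $D\subset U$ on which, for every non-archimedean place of $K$, both the maximum and the minimum of $\ell_{\mathfrak p}$ are attained on non-null sets.

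**Lemma 2.10.** *Every non-null set $D_0\subset U$ has $\|F(1_{D_0})\|_{\boldsymbol\nu}>0$ and contains cores of measure arbitrarily close to $\mu(D_0)$.*

**Proof.** The derivative of $\Lambda$ at $1$ in the direction $1_{D_0}$ is $2^t\mu(D_0)>0$. It would vanish if $\|F(1_{D_0})\|_{\boldsymbol\nu}=0$. This proves the first assertion.

Take $D_0$ internal and fix $\eta>0$. Repeatedly delete a nonempty extreme level set of some non-archimedean $\ell_{\mathfrak p}$, whenever its internal measure is less than $\eta$. What remains is the largest subset $D_\eta$ all of whose extreme level sets have measure at least $\eta$. It is empty or a core, and it increases as $\eta$ decreases.

Suppose that a non-null internal set $D'\subset D_0$ misses every $D_\eta$. Each deletion is an intersection with a subgroup, because $v\bar v$ is constant on $U$. So the reweighted system on $D'$ has the following property: for every $\eta>0$, an internal chain of subgroups divides it into layers of measure less than $\eta$.

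Lemma 2.7 applies to the class of systems with this property, and none of them is rigid, by Lemma 2.3(a). Hence $\|F(1_{D'})\|_{\boldsymbol\nu}=0$. This contradicts the first assertion. ∎

A *threshold* of a core $D$ is a pair $\zeta=(\mathfrak p,s)$, with $\mathfrak p$ non-archimedean and $\min_D\ell_{\mathfrak p}\le s<\max_D\ell_{\mathfrak p}$. Give the thresholds the measure $\sum n_{\mathfrak p}\,ds$, where $n_{\mathfrak p}$ is the local degree. Its total mass $2h$ is infinite, by Northcott's theorem. Let $\sigma_D$ be the normalized Loeb measure.

Every set $A_\zeta=\{\ell_{\mathfrak p}>s\}$ splits $D$. It is a cut unless $\zeta$ lies in one of countably many intervals of finite length. Hence $A_\zeta$ is a half for $\sigma_D$-almost every $\zeta$. In particular halves exist, and $t=3$.

**Lemma 2.11.** *Let $G$ be a Lipschitz function of finitely many sums $\sum g(v)a_vx(v)$, with each $g$ bounded and supported in a core $D$. Let $\sigma_D(\mathcal T)\ge\frac34$. For $\zeta\in\mathcal T$, let $G_\zeta$ depend only on the values $x(v)$ with $v\in S\setminus A_\zeta$. Then*
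$$\operatorname{Var}G\le4\int_{\mathcal T}\|G-G_\zeta\|_2^2\,d\sigma_D .$$

**Proof.** Expand $G$ in its internal Fourier series over the group generated by $D$, and fix $v_0\in D$. For an embedding $\sigma:K\to\mathbb C$, the numbers $\sigma(v/v_0)$ are bounded on $D$. Differentiating $G$ along their real and imaginary parts shows that $\sum_\xi|\hat G(\xi)|^2|\sigma(\xi/v_0)|^2$ is finite. So, apart from infinitesimal spectral mass, $\log|\sigma(\xi/v_0)|\le\sqrt h$ for all $\sigma$.

Conjugation permutes the non-archimedean places and inverts $v/v_0$. Summing over these places, we get
$$\sum n_{\mathfrak p}\big(\ell_{\mathfrak p}(v_0)-\min_D\ell_{\mathfrak p}\big)=\sum n_{\mathfrak p}\big(\max_D\ell_{\mathfrak p}-\ell_{\mathfrak p}(v_0)\big)=h .$$
For a nonzero frequency $\xi$ as above, the product formula now gives
$$\sum n_{\mathfrak p}\big(\ell_{\mathfrak p}(\xi)-\min_D\ell_{\mathfrak p}\big)\ge h-O(\sqrt h).$$
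Also $\ell_{\mathfrak p}(\xi)\le\max_D\ell_{\mathfrak p}$. Thus $\ell_{\mathfrak p}(\xi)>s$ for thresholds of measure at least $\frac12$, and hence for a part of $\mathcal T$ of measure at least $\frac14$. For those thresholds $\hat G_\zeta(\xi)=0$. Parseval's identity finishes the proof. ∎

We shall contradict Lemma 2.11 with a function that cannot be nearly constant. Let $\mathbb A$ be a finite affine space over $\mathbb F_2$, with the uniform probability measure. A *stabilizer function* on $\mathbb A$ has the form $\phi=|B|^{-1/2}1_B(-1)^p$, where $B$ is an affine subspace of measure $|B|$ and $p$ is a polynomial of degree at most two. For $\Xi:\mathbb A\to\mathbb R$ put
$$c(\Xi)=\max_\phi\,\langle\Xi,\phi\rangle .$$
This is nonnegative and $1$-Lipschitz on $L^2(\mathbb A)$.

We use the following inverse theorem for the Gowers norm [18, Theorem 1.1 and Claim 1]. For an absolute constant $C$,
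$$\|\Xi\|_2=1,\quad\|\Xi\|_{U^3}^8\ge\gamma\quad\Longrightarrow\quad c(\Xi)\ge\gamma^C/C. \tag{2.7}$$

Suppose that $\mathbb A=\mathbb A'\times\mathbb F_2$. Let $\Xi^0,\Xi^1$ be the two restrictions of $\Xi$, and put $\Xi^\pm=(\Xi^0\pm\Xi^1)/\sqrt2$. The restrictions of a stabilizer function are either two stabilizer functions, or zero and $\sqrt2$ times a stabilizer function. The Hadamard map $(\Xi^0,\Xi^1)\mapsto(\Xi^+,\Xi^-)$ is an isometry that permutes the stabilizer functions [18, Section 2.5].

So if $c',c''$ are the values of $c$ on either pair, then
$$c(\Xi)\le m:=\max\Big(\frac{c'+c''}2,\frac{c'}{\sqrt2},\frac{c''}{\sqrt2}\Big).$$
The number $m$ lies between $c'$ and $c''$, and $\frac12(c'^4+c''^4)-m^4\ge|c'-c''|^4/16$. Consequently
$$|c(\Xi)-c'|^4+|c(\Xi)-c''|^4\le C\Big(\frac{c'^4+c''^4}2-c(\Xi)^4\Big). \tag{2.8}$$

**Lemma 2.12.** *For every $\gamma>0$ there is $\varepsilon>0$ with the following property. Let $\Xi_\alpha=\operatorname{Re}\sum_vb_{\alpha,v}x(v)$ for $\alpha\in\mathbb A$, where $\sum_v|b_{\alpha,v}|^2\le1$ and all $v$ lie on one circle centred at zero. If $\mathbb Ec(\Xi)^2\ge\gamma$, then $\operatorname{Var}c(\Xi)\ge\varepsilon$.*

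**Proof.** Take the radius to be $1$. If the lemma fails, there is an internal example, with $\mathbb A$ hyperfinite, in which $c(\Xi)\approx c_0>0$ almost surely.

For $y\in\mathbb R^2$, let $\Xi(y)$ be obtained by replacing $x(v)$ with $x(v)e^{i\langle v,y\rangle}$. By (2.1), the sum $\sum_\beta2^{-|\beta|}\|\partial^\beta\Xi(0)\|_{L^4(\mathbb A)}$ has finite expectation. Fix $x$ for which this sum is finite and $c(\Xi(y))\approx c_0$ for all standard rational $y$. By continuity the latter holds for all standard $y$.

Each function $G_\phi(y)=\operatorname{st}\langle\Xi(y),\phi\rangle$ is real analytic and satisfies $\nabla^2G_\phi+G_\phi=0$. We claim that there are only countably many such functions.

If the support of $\phi$ has infinite codimension, then $\|\phi\|_{4/3}\approx0$ and $G_\phi=0$. Otherwise $\phi$ is a finite combination of phases $(-1)^p$ with coefficients in $\mathbb Q(\sqrt2)$. Call $p$ and $p'$ equivalent if the bilinear form of $p-p'$ has finite rank, and choose one $p$ in each class. By the evaluation of Gauss sums, the functions $(-1)^{p+l}$, with $l$ linear, are orthonormal for the Loeb measure. Every phase is a finite rational combination of them. By Bessel's inequality, only countably many of them have a nonzero inner product with some $\partial^\beta\Xi(0)$, for standard $\beta$. This proves the claim.

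The closed sets $\{G_\phi=c_0\}$ cover the plane, so one of them has interior by Baire's theorem. That function is identically $c_0$. This contradicts the differential equation. ∎

**Proof of Proposition 2.8.** A *box* is a non-null intersection of finitely many halves; we count $S$ as a box. A finite set $J$ of halves divides a box $V$ into boxes $V_\alpha$ of equal measure, indexed by an affine space. For $|g|\le1$ put
$$\Xi_\alpha=\mu(V_\alpha)^{-1/2}Y(g1_{V_\alpha}),\qquad c(V,J,g)=c(\Xi).$$
By Lemma 2.6, all moments of $\|\Xi\|_2$, and hence of $c(\Xi)$, are uniformly bounded.

Take $V=S$ and expand $\|Y(g)\|_{\boldsymbol\nu}^8$. By (2.5), only affine maps $\omega\mapsto\alpha_\omega$ contribute. The result is the expected $U^3$ inner product of eight arrays, each distributed as $\Xi$. Hence $\|Y(g)\|_{\boldsymbol\nu}^8\le\mathbb E\|\Xi\|_{U^3}^8$. With (2.7) this gives
$$\|Y(g)\|_{\boldsymbol\nu}>0\quad\Longrightarrow\quad\inf_J\mathbb Ec(S,J,g)^4>0. \tag{2.9}$$
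By Lemma 2.10, this applies to $g=1_D$ or to $g=i1_D$, for every non-null $D\subset U$.

We shall find arrays with frequencies in $U$ for which $\mathbb Ec^4$ is bounded below and $\operatorname{Var}c$ is arbitrarily small. The moment bounds then keep $\mathbb Ec^2$ bounded below, contrary to Lemma 2.12.

*Case 1: for every core $D$, the law of the half $A_\zeta$ under $\sigma_D$ is purely atomic.*

Choose $g\in\{1_U,i1_U\}$ as in (2.9). Let $\gamma(V)=\limsup_J\mathbb Ec(V,J,g)^4$, along finite sets ordered by inclusion, and let $\gamma^*=\sup_V\gamma(V)>0$.

Given a small $\eta>0$, choose $V$ with $\gamma(V)>\gamma^*-\eta$. Choose a core $D\subset U\cap V$ with $\mu((U\cap V)\setminus D)\le\eta\mu(V)$. Finitely many halves, forming a set $J_0$, account for thresholds of $D$ of measure at least $\frac34$. Each of them splits $V$.

Choose $J\supset J_0$ so that $\mathbb Ec(V,J,g)^4>\gamma^*-\eta$, while $\mathbb Ec(V',J,g)^4<\gamma^*+\eta$ for $V'=V\cap A$ and $V'=V\setminus A$, for all $A\in J_0$. By (2.8),
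$$\|c(V,J,g)-c(V\setminus A,J,g)\|_4^4=O(\eta)\qquad(A\in J_0).$$
Replacing $g$ by $g1_D$ changes these functions by $O(\sqrt\eta)$ in $L^2$. Lemma 2.11 now gives $\operatorname{Var}c(V,J,g1_D)=O(\sqrt\eta)$, as required.

*Case 2: for some core $D_1$, this law has a non-atomic part.*

Let $\mathcal T$ be the set of thresholds giving the non-atomic part. Choose finitely many halves that account for all the other thresholds, apart from measure at most $\sigma_{D_1}(\mathcal T)/3$. Let $D\subset D_1$ be a core split by none of these halves.

By Bessel's inequality, $r_{A_\zeta}\perp1_D$ for almost every $\zeta\in\mathcal T$. Such a $\zeta$ splits $D$, so it is a threshold of $D$. Hence $\sigma_D(\mathcal T)\ge\frac34$.

Choose $g\in\{1_D,i1_D\}$ as in (2.9). Let $J_n$ consist of $n$ independent halves, sampled from $\sigma_D$ conditioned on $\mathcal T$, and let $A$ be one more sample. For fixed $V$, almost surely $r_A$ lies outside the finite group generated by $-1$, by $J_n$ and by the halves defining $V$. So $A$ bisects every box into which $J_n$ divides $V$. Put
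$$\gamma_n=\sup_{V,\ r\in\mathcal R}\mathbb E\,c(V,J_n,rg)^4,$$
where the expectation includes the sampling.

For the array of $(V,J_n\cup\{A\},rg)$, the two restrictions are the arrays of $(V\cap A,J_n,rg)$ and $(V\setminus A,J_n,rg)$. The two Hadamard components are the arrays of $(V,J_n,rg)$ and $(V,J_n,r_Arg)$. Thus $\gamma_n$ is nonincreasing by (2.8), and its limit is positive by (2.9).

Choose $n$ with $\gamma_n-\gamma_{n+1}<\eta$, and choose $V,r$ attaining $\gamma_{n+1}$ to within $\eta$. Applying (2.8) to both pairs and using the triangle inequality, we get
$$\mathbb E\,\big|c(V,J_n,rg)-c(V\setminus A,J_n,rg)\big|^4=O(\eta).$$
The same comparison shows that $\mathbb Ec(V,J_n,rg)^4$ is bounded below. By Markov's inequality and the moment bounds, both statements hold for some fixed value of $J_n$, with different constants. Lemma 2.11 again gives variance $O(\sqrt\eta)$.

Both cases are impossible, and the proposition follows. ∎

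**Proof of Theorem 1.2.** We show by induction on $j$ that all box norms of $H_j(f)$ vanish in all systems. The case $j=1$ is Proposition 2.8.

Suppose that $j\ge2$ and that, for some $t$, the supremum $m$ in Lemma 2.7 is positive. A maximizer is rigid, so by Lemma 2.5 it has a mixing set $R$ of measure $w\in(0,1)$. The addition formula for Hermite polynomials reads
$$H_j(1)=\sum_{i=0}^j\binom jiH_i(1_R)H_{j-i}(1_{S\setminus R}).$$

Each term with $0<i<j$ has box norm zero. To see this, expand its norm and translate $x$ by $u$, drawn from the measure that mixes $R$. Only the factor $H_i(1_R)$ at the vertex $0$ depends on all of $u,h_1^0,\dots,h_t^0$. Now use (CS) and the induction hypothesis.

It follows that $m\le m\big(w^{j/2}+(1-w)^{j/2}\big)$. Hence $j=2$, and the reweighted systems on $R$ and $S\setminus R$ are again maximizers. Repeating the argument gives, for every $n$, a partition into non-null sets $R_1,\dots,R_n$ with
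$$\Big\|H_2(1)-\sum_iH_2(1_{R_i})\Big\|_{\boldsymbol\nu}=0 .$$

Let $B(g)$ be the box product with $H_2(g)$ at the vertex $0$ and $H_2(1)$ elsewhere. Then $|B(g)|\le m^{2^t}\|g\|^2$ and $\sum_iB(1_{R_i})=m^{2^t}$. So $B(1_{R_i})=m^{2^t}\mu(R_i)$ for every $i$. The quadratic form $B$ therefore has Hilbert–Schmidt norm at least $\sqrt n\,m^{2^t}$ for every $n$. This contradicts (2.2) and completes the induction.

Haar measure on $T$ mixes $S$. Taking it as $\nu_1$, with $t=1$, gives $\mathbb EH_j(1)=0$ for all $j\ge1$. Hence $\sqrt2\,Y(1)$ is standard normal in every system. An ultraproduct of counterexamples to the theorem, with $\delta\to0$, would be a system in which it is not. ∎

**Proof of Theorem 1.1.** The Fourier series of the sawtooth function gives
$$Z_j=\sum_{k\ge1}\frac{(-1)^{k+1}}{\pi k}\operatorname{Im}x(kv_j).$$
The frequencies $\pm kv_j$ are all distinct. Discarding the terms with $k>M$ therefore changes $\sum w_jZ_j$ by $O(M^{-1/2})$ in $L^2$, uniformly in the frame. Choose $M$ large, and apply Theorem 1.2 to the normalized remaining sum. This proves (1.1).

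For a tight frame and a unit vector $e$, the weights $w_j=\sqrt{2/N}\langle v_j,e\rangle$ satisfy $\sum w_j^2=1$. The last assertion follows by the Cramér–Wold theorem. ∎

**Proof of Theorem 1.3.** We use the following consequence of the Golod–Shafarevich theorem, which is the arithmetic input of [2]. There are a prime $p$, a constant $B$, and CM fields $K\ni i$ of arbitrarily large degree $2n$, such that $p$ splits completely in $K$ and the class number is at most $B^n$. The construction of unit vectors below also comes from [2, 19].

Write $(p)=\prod_{j\le n}P_j\bar P_j$, and fix an integer $k\ge2B$. Among the ideals $\prod P_j^{e_j}\bar P_j^{k-e_j}$, with $0\le e_j\le k$, choose $2^n$ in one ideal class. Divide them by one of their number to get principal ideals $(\alpha)$.

The elements $u=\alpha/\bar\alpha$ generate the distinct ideals $(\alpha)^2$. They lie in $p^{-2k}\mathcal O_K$, and all their conjugates have modulus $1$. The vectors $u$ and $iu$ form a unit-norm tight frame of size $N=2^{n+1}$ without parallel vectors.

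A sum of $m$ of the vectors $\pm v_j$ has all conjugates of modulus at most $m$. Two distinct sums differ by at least $p^{-2k}$ in some embedding. By volume comparison there are at most $(1+2mp^{2k})^{2n}$ such sums. For $W=\sum_j(x(v_j)+x(-v_j))$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big(W/\sqrt N\big)^{2m}\ge N^{\,m-2\log_2(1+2mp^{2k})}\ge N^2$$
for a sufficiently large fixed $m$.

Choose a Schwartz function $\psi:\mathbb R^2\to\mathbb C^2$ for which $\int\psi(y)e^{i\langle\xi,y\rangle}dy$ equals $\xi$ when $|\xi|=1$ and vanishes when $|\xi|\ge2$. Translate $\sum Z_jv_j$ by the character $e^{i\langle\cdot,y\rangle}$, and integrate its scalar product with $\psi(y)$. Only the first harmonics survive, and the result is $W/(2\pi i)$. Hence $\|W/\sqrt N\|_{2m}\le C\|\mathbf E_N\|_{2m}$. The theorem follows with $q=2m$. ∎

**Proof of Theorem 1.4.** Truncate the Fourier series as in the proof of Theorem 1.1. If $kv_i\pm lv_j=z\ne0$, then $2k\langle z,v_i\rangle=|z|^2+k^2-l^2$. This confines $v_i$ to an affine hyperplane. So (2.1) holds with a constant depending only on $B$ and $M$.

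Consider the systems of such frequencies in which every subset of finite rank is null. This class is preserved by reweighting and is defined by countably many internal conditions. Lemmas 2.2 and 2.3 use no geometry, so by Lemma 2.3(b) no system in the class is rigid.

In the proof of Lemma 2.6, only the case $\lambda=\beta$ can therefore occur, and all moments are bounded. The proof of Lemma 2.7 then shows that all box norms of all $H_j$ vanish. We conclude as in the last paragraph of the proof of Theorem 1.2. ∎

**Example.** Consider the harmonic frame in $\mathbb R^3$,
$$v_j=\sqrt{\tfrac23}\Big(\tfrac1{\sqrt2},\ \cos\tfrac{2\pi j}N,\ \sin\tfrac{2\pi j}N\Big),\qquad 0\le j<N=2^n .$$
It is a unit-norm tight frame without parallel vectors. It consists of pairs $e\pm b_j$, with $0\le j<N/2$, where $e$ and the $b_j$ are independent over $\mathbb Q$. So the limiting errors are $\tau(\alpha\pm\beta_j)$, with $\alpha$ and the $\beta_j$ independent and uniform modulo $1$.

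Given $\alpha$, the sums $\tau(\alpha+\beta_j)+\tau(\alpha-\beta_j)$ are independent and centred. Their variance is $s(1-s)$, where $s$ is the fractional part of $2\alpha$. The normalized first coordinate of the reconstruction error is $\sqrt{12/N}\sum Z_j$. It therefore converges in distribution to
$$\sqrt{6s(1-s)}\;G,$$
where $s$ is uniform on $[0,1]$ and $G$ is an independent standard normal variable. This law has variance $1$ and fourth moment $18/5$, so it is not Gaussian.

The same law occurs in the plane if the norms may vary slightly. Take the tight frame formed by $1\pm b_j$ and $i(1\pm b_j)$, with generic $b_j\in\mathbb C$ and $\max|b_j|\to0$. The computation above applies to the first coordinate of its error, up to a term that tends to zero in $L^2$.
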